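# A max{K, O(1)}-Approximation Algorithm for Scheduling Coflows without Flow Splitting in K-Core Optical Circuit Switching Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline coflow scheduling on $K$ heterogeneous optical circuit switching (OCS) cores under *not-all-stop* reconfiguration. Release times are arbitrary, every subflow pays a common reconfiguration delay, and the objective is the total weighted coflow completion time (CCT). Wang, Shen, Tian and Tao gave an algorithm that keeps each flow on one core and is within a factor $32K+2$ of an optimum that may split flows.

We reduce this factor to $\min\{8.66K,\ \max\{K,24000\}\}$. No algorithm that keeps each flow on one core can guarantee less than $K$, so our ratio is exactly optimal for $K\ge 24000$. More generally, if each flow may use $s$ cores, we obtain the ratio $\max\{K/s,24000\}$ against the same optimum, and $K/s$ is a lower bound. Against the best schedule that does not split flows, we obtain a $23$-approximation, improving a recent factor of $64$. All algorithms are deterministic and run in polynomial time.

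## I. Introduction

A stage of a data-parallel job usually cannot begin until all data from the previous stage have arrived. A *coflow* [1] collects the flows of such a transfer, and its completion time is that of its last flow. Data centers increasingly carry this traffic on several switching cores in parallel, including optical ones [2], [3]. An OCS core joins each port to at most one other port at a time, and setting up a circuit takes time. In the not-all-stop model, a setup interrupts only the two ports involved.

A scheduler for such a network must decide how many cores a flow may use. Splitting gives a flow more bandwidth, but it reorders packets and requires extra circuits. Wang, Shen, Tian and Tao [4] allow splitting in their problem formulation and avoid it in their algorithm. They prove the ratio $32K+2$, or $32K$ without release times. Their bound therefore covers both the difficulty of scheduling and the loss from not splitting. Chen [5] later obtained a constant ratio against the best *non-splitting* schedule, which leaves the second loss undetermined.

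A single large flow on $K$ identical cores shows that the loss can be $K$. We prove that for large $K$ nothing more has to be lost: contention, release times, reconfiguration, unequal rates and polynomial running time together cost no additional factor.

The difficulty is that ratio $K$ leaves some flows almost no room. A flow that alone nearly determines its coflow's completion time can hardly wait, and cannot use a core of below-average rate. We measure the room of each flow by its *slack* in a linear program (LP). Two flows at one port cannot both have little slack unless their sizes are far apart. Moreover, if one of the first few cores is slower than average, the fastest core must be correspondingly faster than average. These two facts let us schedule the tightest flows without loss.

Our contributions, all for the offline model of Section III, are as follows.

- For every integer $1\le s\le K$, we compute a schedule with at most $s$ subflows per flow whose cost is at most $\max\{K/s,24000\}$ times the unrestricted optimum (Theorem 1). The ratio is optimal when $K/s\ge24000$. On identical cores we obtain the optimal ratio $K/s$ already when $K/s\ge1141$. The guarantee holds coflow by coflow.
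- For every $K$, we obtain ratio $6K/\ln2<8.66K$ without splitting (Theorem 2). This improves the bounds of [4] for small $K$ as well.
- Against the best non-splitting schedule, we obtain ratio $23$, even with core-dependent delays (Theorem 3). The bound of [5] for not-all-stop networks is $64$ in general.

The thresholds above exceed the core counts of present networks, and we do not determine the best ratio for small $K/s$. The paper is theoretical and reports no simulations.

Section II reviews earlier work, and Section III defines the problem. Section IV gives the algorithms and their analysis. Section V concludes.

## II. Related Work

Table I compares the guarantees for multi-core not-all-stop networks. Here $M$ is the number of coflows. The parameters $\tau_{\max}$ and $\tau$ are the largest numbers of flows at a port within one coflow and over all coflows, respectively.

**Table I. Guarantees for total weighted CCT**

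| Work | Cores per flow | Benchmark | Ratio |
|---|---|---|---|
| Wang et al. [6], zero release times | 1 | unrestricted | $2M\frac{w_{\max}}{w_{\min}}\max\{K,\tau_{\max}\}$ |
| Wang et al. [4] | 1 | unrestricted | $32K+2$ |
| **Theorems 1 and 2** | 1 | unrestricted | $\min\{8.66K,\max\{K,24000\}\}$ |
| **Theorem 1** | at most $s$ | unrestricted | $\max\{K/s,24000\}$ |
| Chen [5] | 1 | non-splitting | $16\min\{\tau,4\}$ |
| **Theorem 3** | 1 | non-splitting | $23$ |

### A. Coflow Scheduling in Single-Core EPS Networks

For one electrical packet switching (EPS) core, Qiu, Stein and Zhong [7] gave the first constant ratio. Shafiee and Ghaderi [8] obtained $5$ with release times from an LP with ordering variables. Iterated rounding has since lowered the ratio [9], [10]. These results allow preemption.

### B. Coflow Scheduling in Single-Core OCS Networks

Sunflow [11] gives a constant ratio for one coflow, and Zhang et al. [12] report a factor of $4$ for average CCT. A not-all-stop core behaves like a nonpreemptive open shop. Our circuit scheduler follows the open-shop idea of Queyranne and Sviridenko [13], who run a greedy rule under local precedence constraints derived from LP completion times.

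### C. Coflow Scheduling in Multi-Core EPS Networks

Weaver [3] schedules a *single* coflow without splitting within a factor $K$ of the splitting optimum. Theorem 1 reaches this factor, for large $K$, with many coflows, release times and nonpreemptive circuits. For many coflows on EPS cores, Chen [14] gives an $O(\log K/\log\log K)$ ratio against the non-splitting optimum.

### D. Coflow Scheduling in Multi-Core OCS Networks

The closest results are those in Table I. Chen [15] also treats a model with circuit reuse, with ratios linear in $K$ or $\tau$. We take the ordering LP and its prefix inequality from [4], and the two-port rounding lemma from [5].

Other tools come from machine scheduling. We use the interval-indexed LP of Hall et al. [16], with the strengthened setup charge of Correa et al. [17]. We also use bucketing [18], [19], randomly shifted geometric intervals [20], waiting times guided by an LP [21], and averaging over LP quantiles [22]. The main new ingredient is the slack-based schedule in Procedure B.

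## III. System Model and Problem Formulation

### A. Network Architecture

There are $K$ cores with rates $r^1\ge\dots\ge r^K>0$, and $R=\sum_k r^k$. Each ingress port and each egress port is attached to every core. On a given core, a port serves at most one circuit at a time. Setting up a circuit takes time $\delta\ge0$. All data are rational.

### B. Traffic Abstraction

Coflow $m\in\{1,\dots,M\}$ has weight $w_m>0$, release time $a_m\ge0$ and a nonempty set $\mathcal F_m$ of flows. A flow $f$ has size $d_f>0$, an ingress port and an egress port. We write $f\ni p$ if $f$ uses port $p$. Two distinct flows that share a port are *neighbors*. Define

$$\rho_{m,p}=\sum_{f\in\mathcal F_m,\ f\ni p}d_f,\qquad \sigma_{m,p}=\sum_{f\in\mathcal F_m,\ f\ni p}\Big(\delta+\frac{d_f}{r^1}\Big).$$

### C. Problem Definition

We use the model of [4]. A schedule divides each flow as $d_f=\sum_k d_f^k$ with $d_f^k\ge0$. Each positive part is a *subflow*. It starts no earlier than its coflow's release and holds both of its ports on core $k$ for an uninterrupted period of length $\delta+d_f^k/r^k$. Circuits are not reused. The completion time $T_m$ is the time at which the last subflow of coflow $m$ ends, and the cost is $\sum_m w_mT_m$.

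A schedule is *$s$-split* if every flow has at most $s$ subflows. Let $\mathrm{OPT}$ be the minimum cost of any schedule, and $\mathrm{OPT}_1$ the minimum cost of a $1$-split schedule.

### D. Hardness Analysis

The problem contains nonpreemptive open shop scheduling and is NP-hard [4]. The following obstacle holds regardless of running time.

**Proposition 1.** *For any $K$, $s$ and $\delta$, no algorithm that outputs $s$-split schedules has a ratio below $K/s$ against $\mathrm{OPT}$, even on identical cores.*

*Proof.* Take cores of rate $1$ and one flow of size $d$ released at time $0$. An even split completes at $\delta+d/K$. Any $s$-split schedule needs time at least $\delta+d/s$. Let $d\to\infty$. ∎

## IV. Multi-Core Coflow Scheduling

Fix $s$ and put

$$n=\frac Ks,\qquad \varphi=\frac{R}{r^1+\dots+r^s}.$$

The number $n$ need not be an integer. Since the rates are sorted, $1\le\varphi\le n$.

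### A. Algorithm Framework

#### 1) LP Relaxation

Let $h_m=a_m+\delta+\max_{f\in\mathcal F_m}d_f/R$. Put $b_0=\min_m h_m>\delta$ and $b_\ell=2^\ell b_0$. Let $L\ge0$ be the least index with $b_L\ge\sum_f(\delta+d_f/r^K)$. For $t>\delta$, define

$$u_f^k(t)=\min\Big\{1,\frac{(t-\delta)r^k}{d_f}\Big\},\qquad c_f^k(t)=\frac{d_f}{r^k}+\frac{\delta}{u_f^k(t)}.$$

Thus $u_f^k(t)$ is the largest fraction of $f$ that one subflow of length at most $t$ can carry on core $k$. The charge $c_f^k(t)$ is nonincreasing in $t$.

The variable $x_{m',m}$ indicates that $m'$ completes before $m$. For $0\le\ell\le L$, the variable $y_{m,\ell}$ selects a completion interval, and $z_{f,k,\ell}$ is the corresponding fraction of $f$ on core $k$. The LP minimizes $\sum_m w_mT_m$ over nonnegative variables subject to

$$
\begin{aligned}
&T_m\ge h_m, &&\text{(1a)}\\
&RT_m\ge\rho_{m,p}+\textstyle\sum_{m'\ne m}\rho_{m',p}\,x_{m',m}, &&\text{(1b)}\\
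&KT_m\ge\sigma_{m,p}+\textstyle\sum_{m'\ne m}\sigma_{m',p}\,x_{m',m}, &&\text{(1c)}\\
&x_{m,m'}+x_{m',m}=1\quad(m\ne m'), &&\text{(1d)}\\
&\textstyle\sum_\ell y_{m,\ell}=1,\qquad T_m\ge\frac12\sum_\ell b_\ell\,y_{m,\ell}, &&\text{(1e)}\\
&\textstyle\sum_k z_{f,k,\ell}=y_{m,\ell}\quad(f\in\mathcal F_m), &&\text{(1f)}\\
&\textstyle\sum_{h\le\ell}\sum_{f\ni p}c_f^k(b_h)\,z_{f,k,h}\le b_\ell. &&\text{(1g)}
\end{aligned}
$$

Each constraint is imposed for all values of its free indices. Fix a feasible solution and denote its completion times by $\widetilde T_m$. For $f\in\mathcal F_m$, write $\widetilde T_f=\widetilde T_m$ and $a_f=a_m$. The *slack* of $f$ is

$$e_f=R\widetilde T_f-d_f\ge0.$$

#### 2) Inter-Core Flow Allocation

We use one of two procedures, depending on $\varphi$. When $\varphi$ is small, the $s$ fastest cores hold a large share of the total rate. Procedure A sends to them the flows that the LP spreads widely, and rounds the LP allocation of the other flows. When $\varphi$ is large, many cores have a rate close to or above the average. Procedure B then separates flows by slack and gives each class its own cores.

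#### 3) Intra-Core Circuit Scheduling

Suppose the coflows are partitioned into ordered groups. A subflow is *ready* once its coflow is released and all subflows of earlier groups that share a port with it on its core have ended. The *local greedy rule* starts ready subflows, in any order, whenever both of their ports are idle. A subflow never waits for an entire earlier group to finish.

### B. Approximation Algorithm

Set $J=163$, so that $7J=1141$.

**Algorithm 1.** Solve LP (1). If $\varphi<7J$, run Procedure A. Otherwise run Procedure B.

**Procedure A.** Let $\pi=\lceil\sqrt n\,\rceil$.

1. Form the groups $G_\ell=\{m: b_\ell/4\le\widetilde T_m<b_\ell/2\}$. A flow belongs to the group of its coflow. For a flow $f$ of coflow $m\in G_\ell$, set
$$\xi_f^k=\frac{\sum_{h\le\ell}z_{f,k,h}}{\sum_{h\le\ell}y_{m,h}},$$
where variables with $h>L$ are zero.
2. Call a flow of group $\ell$ *wide* if $\sum_k\xi_f^k\,c_f^k(b_\ell)\ge s\pi b_\ell/2$. Divide each wide flow among cores $1,\dots,s$ in proportion to their rates.
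3. Convert every other flow of group $\ell$ into items by Lemma 3, with $P=\pi b_\ell$. Assign the items of each group to cores by Lemma 4.
4. Apply the local greedy rule on every core.

**Procedure B.** Divide the first $Js$ cores into $J$ consecutive *blocks* of $s$ cores. These cores exist because $n\ge\varphi\ge7J$. Put

$$\varepsilon=\frac{J(n-\varphi)}{(\varphi-J)(n-1)}.$$

Call $f$ *critical* if $e_f<2\varepsilon d_f$, *regular* if $2\varepsilon d_f\le e_f<d_f$, and *light* if $e_f\ge d_f$.

1. Divide each critical flow $f$ among the cores of block $1$ in proportion to their rates. Start all its subflows at time $a_f+4n\varepsilon d_f/R$.
2. Consider the regular flows in nondecreasing order of size. For a flow $f$, let $D_f$ be the largest size not exceeding $d_f/2$ among its previously considered regular neighbors, or $0$ if there is none. Call such a previous neighbor *close* if its size lies in
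$$(d_f/2,\ d_f]\ \cup\ (D_f/16,\ D_f].$$
Choose one of blocks $2,\dots,72$ that carries no close neighbor. Divide $f$ equally among its cores, and start all its subflows at time $a_f+nD_f/(8R)$.
3. Cut each light flow $f$ into $q_f=\lceil 2sd_f/(R\widetilde T_f)\rceil$ equal chunks, which become available at time $n\widetilde T_f/5$. The cores of blocks $73,\dots,163$ form a *pool*. Start an available chunk whenever some pool core has both of its ports idle and has not yet received a chunk of the same flow.

*Time complexity.* The index $L$ is polynomial in the input length, so the LP has polynomial size. Each flow produces at most $s$ items or chunks. Lemma 4 solves polynomially many LPs, and both greedy rules act only at availability and completion events.

### C. Analysis of Performance Guarantees

We first derive properties of the LP, then bound allocation and circuit scheduling, and finally analyze the two procedures.

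#### 1) Bounds from the LP Relaxation

**Lemma 1 (Relaxation).** *The completion times of any feasible schedule extend to a feasible solution of (1). Hence the LP optimum is at most $\mathrm{OPT}$.*

*Proof.* Every subflow of $f\in\mathcal F_m$ satisfies $d_f^k\le r^k(T_m-a_m-\delta)$. Summing over the subflows gives (1a).

Let $x$ record the completion order, with ties broken consistently. By time $T_m$, a port has carried at most $RT_m$ data and has been busy for at most $KT_m$ in total over all cores. A completed flow accounts for at least $\delta+d_f/r^1$ of this busy time. This proves (1b)–(1d).

Let $\ell(m)$ be the least $\ell\le L$ with $T_m\le b_\ell$, or $L$ if there is none. Set $y_{m,\ell(m)}=1$ and $z_{f,k,\ell(m)}=d_f^k/d_f$, and set the other $y$ and $z$ variables to zero. Constraints (1e) and (1f) hold.

Each subflow of $m$ has length at most $b_{\ell(m)}$, so $d_f^k/d_f\le u_f^k(b_{\ell(m)})$. Its contribution to (1g) is therefore at most its length $\delta+d_f^k/r^k$. For $\ell<L$, the subflows counted in (1g) are disjoint in time and end by $b_\ell$. For $\ell=L$, the constraint follows from the choice of $L$. ∎

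**Lemma 2 (Prefix and Slack Bounds).** *Every feasible solution of (1) has the following properties.*

*(a) For every port $p$ and every $t\ge0$,*
$$\sum_{m:\widetilde T_m\le t}\rho_{m,p}\le2Rt,\qquad\sum_{m:\widetilde T_m\le t}\sigma_{m,p}\le2Kt.$$

*(b) Any two neighbors $f,f'$ satisfy*
$$\frac{e_f}{d_{f'}}+\frac{e_{f'}}{d_f}\ge1.$$

*(c) In Procedure A, each $\xi_f$ is a probability vector, and for all $p,k,\ell$,*
$$\sum_{h\le\ell}\ \sum_{f\ni p\text{ in group }h}\xi_f^k\,c_f^k(b_h)\le2b_\ell.$$

*Proof.* (a) This is the argument of [4, Lemma 1], which goes back to Queyranne [23]. Let $S=\{m:\widetilde T_m\le t\}$. Multiply (1b) by $\rho_{m,p}$, sum over $S$, and use (1d):
$$Rt\sum_{m\in S}\rho_{m,p}\ge\sum_{m\in S}\rho_{m,p}^2+\sum_{\{m,m'\}\subseteq S}\rho_{m,p}\rho_{m',p}\ge\frac12\Big(\sum_{m\in S}\rho_{m,p}\Big)^2.$$
The second bound follows from (1c) in the same way.

(b) If the flows belong to one coflow, (1b) gives $e_f\ge d_{f'}$. Otherwise let their coflows be $m$ and $m'$. Then (1b) gives $e_f\ge x_{m',m}d_{f'}$ and $e_{f'}\ge x_{m,m'}d_f$, and (1d) completes the argument.

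(c) Let $m\in G_\ell$. Every index $h>\ell$ has $b_h/2\ge b_\ell>2\widetilde T_m$. By (1e), the denominator of $\xi_f^k$ exceeds $1/2$. By (1f), $\sum_k\xi_f^k=1$. The inequality follows from (1g), because $c_f^k$ is nonincreasing. ∎

#### 2) Bounds for Flow Allocation

An *item* has the two ports of its flow, a length on each core, and a fractional assignment, which is a probability vector over the cores. Its *fractional load* on a core is its length there times its assigned fraction. The next lemma adapts the bucketing of [18], [19].

**Lemma 3 (Conversion to Items).** *Let $P>\delta$, and let $\xi$ be a probability vector with $\sum_k\xi^kc_f^k(P)<sP/2$. One can construct at most $s$ items of length at most $P$, with total fractional load at most $2\xi^kc_f^k(P)$ on each core $k$, such that the following holds. Any assignment of each item to a core in its support yields a division of $f$ into at most $s$ subflows. On each core, the subflow is no longer than the items assigned there.*

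*Proof.* Write $u^k=u_f^k(P)$, so that $u^1\ge\dots\ge u^K$. An item on core $k$ may carry $u^kd_f$ data and has length $\delta+u^kd_f/r^k\le P$. This length equals $P$ if $u^k<1$.

Lay out consecutive intervals $I_1,\dots,I_K$ of lengths $2\xi^k/u^k$, starting at $0$ and ending at $Z$. For $i=1,\dots,\lfloor Z\rfloor$, assign item $i$ to core $k$ with fraction $|I_k\cap[i-1,i)|$. The total fractional load on core $k$ is at most
$$\frac{2\xi^k}{u^k}\Big(\delta+\frac{u^kd_f}{r^k}\Big)=2\xi^kc_f^k(P).$$

If the intervals with $u^k=1$ have total length at least $1$, keep only item $1$. It carries the whole flow on any core in its support. Otherwise,
$$Z<1+\frac2P\sum_{k:\,u^k<1}\xi^kc_f^k(P)<1+s,$$
so there are at most $s$ items.

In this second case, let $U$ equal $u^k$ on $I_k$ and $0$ beyond $Z$. Then $U$ is nonincreasing, $U\le1$, and $\int_0^\infty U=2$. Any core in the support of item $i$ has $u^k\ge\int_i^{i+1}U$. Hence the items can carry a fraction at least $\int_1^\infty U\ge1$ of the flow.

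Finally, trim the amounts to total $d_f$, discard empty items, and merge items on the same core. These steps increase no load. ∎

The next lemma is [5, Theorem 3.3] with row-dependent capacities; see also [24]. We include its proof.

**Lemma 4 (Two-Port Rounding).** *Suppose all item lengths are at most $P$ on the supports of the fractional assignments. In polynomial time, each item can be assigned to a core in its support so that the load of every port on every core exceeds its fractional load by at most $2P$.*

*Proof.* Maintain a fractional assignment $X$, and freeze each variable that is $0$ or $1$. Call the other variables *floating*. Initially every port-core pair is *active*, which means that its load is held at its original value. Deactivate a pair once its floating variables satisfy $\sum(1-X)\le2$. Its load can afterwards grow by at most $2P$.

Suppose that $V>0$ variables float, that they belong to $I$ items, and that no pair can be deactivated. The floating variables of each such item sum to $1$. Thus $\sum(1-X)=V-I>0$, summed over all floating variables. Each variable belongs to two pairs, so fewer than $V-I$ pairs are active.

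There are consequently fewer than $V$ item and load equations on the floating variables. A vertex of the polytope given by these equations and nonnegativity has at least one more zero variable. Move to such a vertex and repeat. ∎

#### 3) Group Bound for Circuit Scheduling

**Lemma 5 (Local Greedy Bound).** *Fix a core and thresholds $b_\ell=2b_{\ell-1}>0$, and suppose group $\ell$ is released by time $b_\ell$. Suppose its load at port $p$ is at most $V_{\ell,p}+Eb_\ell$, where $V_{\ell,p}\ge0$, $E\ge0$, and*
$$S_{\ell,p}:=\sum_{h\le\ell}V_{h,p}\le\Lambda b_\ell$$
*for some $\Lambda\ge1$. Then the local greedy rule completes group $\ell$ on this core by time $(3\Lambda+4E)b_\ell$.*

*Proof.* We show by induction over the groups that a subflow of group $\ell$ ends by
$$S_{\ell,p}+(2\Lambda+4E)b_\ell$$
for either choice of its port $p$. This implies the lemma.

Let the subflow have ports $p$ and $p'$. It becomes ready either at its release or when an earlier-group subflow at $p$ or $p'$ ends. In the second case, apply the induction hypothesis at the shared port. In both cases it is ready by
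$$S_{\ell-1,p}+S_{\ell-1,p'}+(\Lambda+2E)b_\ell.$$

From the time it is ready until it ends, one of its two ports is busy. Only group $\ell$ can occupy these ports, because earlier subflows there have ended and later ones are not ready. It therefore ends by
$$S_{\ell,p}+S_{\ell,p'}+(\Lambda+4E)b_\ell.$$
Bounding either $S_{\ell,p'}$ or $S_{\ell,p}$ by $\Lambda b_\ell$ completes the induction. ∎

#### 4) Completion Bounds for the Two Procedures

**Lemma 6 (Procedure A).** *For any $\varphi$, Procedure A produces an $s$-split schedule with*
$$T_m\le(12\varphi+64\sqrt n+80)\,\widetilde T_m\quad\text{for all }m.$$

*Proof.* Since $c_f^k(\pi b_\ell)\le c_f^k(b_\ell)$, Lemma 3 applies to every flow that is not wide. Hence the schedule is $s$-split. By Lemma 2(c), the items of groups up to $\ell$ have fractional load at most $4b_\ell$ at each port of each core. Rounding adds at most $2\pi b_\ell$ to group $\ell$.

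Summing Lemma 2(c) over the cores shows that a port has at most
$$\frac{2Kb_\ell}{s\pi b_\ell/2}=\frac{4n}{\pi}$$
wide flows in group $\ell$. In a nonempty group, $\delta<b_\ell/2$. Their setups therefore add at most $(2n/\pi)b_\ell$ to the port's load on a core.

A wide flow transmits for time $\varphi d_f/R$ on each of the first $s$ cores. Apply Lemma 2(a) with $t=b_\ell/2$. At each port, these times total at most $\varphi b_\ell$ over the groups up to $\ell$.

In Lemma 5, let $V$ be the fractional item load plus the transmission time of the wide flows. We may take
$$\Lambda=4+\varphi,\qquad E=2\pi+2n/\pi\le4\sqrt n+2.$$
Since $a_m\le b_\ell\le4\widetilde T_m$ for $m\in G_\ell$, the claim follows. ∎

**Lemma 7 (Procedure B).** *If $\varphi\ge7J$, Procedure B produces a feasible $s$-split schedule with*
$$T_m\le n\widetilde T_m\quad\text{for all }m.$$

*Proof.* Let $r_*=r^{Js}$ and $\lambda=R/(sr_*)$. Each block has total rate at most $R/\varphi$, and each core outside the blocks has rate at most $r_*$. Hence $R\le JR/\varphi+(n-J)sr_*$, which gives
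$$\lambda\le\frac{(n-J)\varphi}{\varphi-J}=n+(n-1)\varepsilon.\tag{2}$$
From $\varphi-J\ge6J$ and $1\le\varphi\le n$, we also obtain
$$0\le\varepsilon\le\frac16,\qquad n-\varphi\ge6(n-1)\varepsilon\ge4n\varepsilon.\tag{3}$$
In particular, $\lambda\le7n/6$.

Write $n\widetilde T_f=\widetilde T_f+(n-1)(d_f+e_f)/R$ and apply (1a) to the first term. Every flow then satisfies
$$n\widetilde T_f\ge a_f+\delta+\frac{nd_f+(n-1)e_f}{R}.\tag{4}$$
The three classes use disjoint sets of cores, so we treat them separately.

*Critical flows.* A critical flow $f$ ends at time
$$a_f+\delta+(4n\varepsilon+\varphi)\frac{d_f}{R},$$
which is at most $n\widetilde T_f$ by (3) and (4).

It remains to exclude collisions. Let $f$ and $f'$ be critical neighbors with $d_{f'}\le d_f$. Lemma 2(b) gives
$$1<2\varepsilon\frac{d_f}{d_{f'}}+2\varepsilon\frac{d_{f'}}{d_f}\le2\varepsilon\frac{d_f}{d_{f'}}+\frac13,$$
so $d_{f'}<3\varepsilon d_f$. Therefore
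$$R\widetilde T_{f'}<(1+2\varepsilon)d_{f'}\le\tfrac43d_{f'}<4\varepsilon d_f.$$
Thus $f'$ ends before time $4n\varepsilon d_f/R$, and $f$ starts no earlier than that.

*Regular flows.* A regular flow has $\widetilde T_f<2d_f/R$. By Lemma 2(a), for any $X>0$ the regular flows of size at most $X$ at a port have total size at most $4X$. So at most $7$ of them have size in $(X/2,X]$.

The sizes of the close neighbors of $f$ lie in at most five such intervals, and $f$ has two ports. It therefore has at most $70$ close neighbors, and one of the $71$ blocks can be chosen.

We next show that $e_f\ge D_f/2$. This is trivial if $D_f=0$. Otherwise a regular neighbor $f'$ has size $D_f$, and $e_{f'}<D_f\le d_f/2$. Lemma 2(b) then gives $e_f/D_f\ge1/2$.

Averaging this bound with $e_f\ge2\varepsilon d_f$ yields $e_f\ge\varepsilon d_f+D_f/4$. By (4) and (2),
$$n\widetilde T_f\ge a_f+\delta+\frac{\lambda d_f}{R}+\frac{(n-1)D_f}{4R}\ge a_f+\frac{nD_f}{8R}+\delta+\frac{\lambda d_f}{R}.$$
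Each subflow of $f$ has length at most $\delta+\lambda d_f/R$, so $f$ ends by $n\widetilde T_f$.

Finally, a previously considered neighbor $f'$ on the same block is not close, so its size is at most $D_f/16$. It ends by
$$n\widetilde T_{f'}<\frac{2nd_{f'}}{R}\le\frac{nD_f}{8R},$$
before $f$ starts. Hence there are no collisions.

*Light flows.* Here $2d_f\le R\widetilde T_f$, so $q_f\le s$. The availability time $n\widetilde T_f/5$ is at least $a_f$. A chunk has size at most $R\widetilde T_f/(2s)$, so its transmission takes at most $\lambda\widetilde T_f/2\le7n\widetilde T_f/12$.

Using $\delta\le\widetilde T_f$, the total length of the chunks of $f$ is at most
$$q_f\delta+\frac{d_f}{r_*}\le\delta+s(2+\lambda)\frac{d_f}{R}.$$
By Lemma 2(a), the chunks at one port that belong to flows with $\widetilde T_f\le t$ have total length at most
$$2Kt+2s(2+\lambda)t\le st\Big(\frac{13n}{3}+4\Big)\le\frac92\,nst.\tag{5}$$

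Fix a light flow $f$. Let $A=n\widetilde T_f/5$, and let $B$ be the start time of its last chunk. The pool has $91s$ cores, so at least $90s$ of them never receive a chunk of $f$. On each of these cores, one of the two ports of $f$ is busy at every moment of $[A,B)$.

The chunks that occupy these ports were available by time $B$, so their flows have LP time at most $5B/n$. Applying (5) at both ports gives
$$90s(B-A)\le2\cdot\frac92\,ns\cdot\frac{5B}{n}=45sB,$$
and hence $B\le2A$. Since $n\ge60$, the flow ends by
$$\frac25n\widetilde T_f+\delta+\frac7{12}n\widetilde T_f\le\Big(\frac{59}{60}n+1\Big)\widetilde T_f\le n\widetilde T_f.$$

In all three classes, each flow has at most $s$ subflows, and they lie on distinct cores. ∎

#### 5) Derivation of Approximation Ratios (OCS Cores)

**Theorem 1.** *For any rates, release times, common delay $\delta\ge0$ and integer $1\le s\le K$, Algorithm 1 computes in polynomial time an $s$-split schedule of cost at most*
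$$\max\{K/s,\ 24000\}\cdot\mathrm{OPT}.$$
*Its ratio is also at most $12K/s+64\sqrt{K/s}+80$. If $\varphi\ge1141$, in particular on identical cores with $K/s\ge1141$, its ratio is at most $K/s$.*

*Proof.* If $\varphi\ge1141$, Lemma 7 gives $T_m\le n\widetilde T_m$. Otherwise Lemma 6 gives
$$T_m\le(13772+64\sqrt n)\,\widetilde T_m.$$
This factor is below $24000$ for $n\le24000$. It is below $n$ for $n\ge24000$, because $n-64\sqrt n$ is increasing in that range.

In both cases the factor is also at most $12n+64\sqrt n+80$, since $\varphi\le n$. On identical cores, $\varphi=n$. Multiply by $w_m$, sum over $m$, and apply Lemma 1. ∎

By Proposition 1, the best ratio of $s$-split schedules against $\mathrm{OPT}$ is exactly $K/s$ whenever $K/s\ge24000$. At the other end of the range, $s=K$ gives a constant ratio, which we have not optimized.

**Corollary 1.** *Every feasible schedule can be converted into an $s$-split schedule in which each coflow's completion time grows by a factor of at most $\max\{K/s,24000\}$.*

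*Proof.* Lemmas 6 and 7 use only feasibility of the LP solution. Apply them to the solution supplied by Lemma 1. ∎

The remaining two theorems use a standard choice of thresholds [20].

**Lemma 8 (Shifted Thresholds).** *Given $t_1,\dots,t_M>0$, one can find in polynomial time a grid $\{2^\ell b:\ell\in\mathbb Z\}$ such that rounding each $t_m$ up to a grid point $\bar t_m$ gives*
$$\sum_mw_m\bar t_m\le\frac1{\ln2}\sum_mw_mt_m.$$

*Proof.* Let $b=2^U$ with $U$ uniform on $[0,1)$. Then $\mathbb E[\bar t_m]=t_m\int_0^12^u\,du=t_m/\ln2$, so some $b$ satisfies the bound. Decreasing $b$ until some $t_m$ is a grid point only lowers the sum. It therefore suffices to try $b\in\{t_1,\dots,t_M\}$. ∎

**Theorem 2.** *For every $K$, a $1$-split schedule of cost at most $(6K/\ln2)\,\mathrm{OPT}<8.66K\cdot\mathrm{OPT}$ can be computed in polynomial time.*

*Proof.* Solve (1), apply Lemma 8 to $t_m=\widetilde T_m$, and group the coflows by $\bar t_m$. Put every flow on core $1$ and use the local greedy rule. Coflow $m$ has load $\sigma_{m,p}$ at port $p$. By Lemma 2(a), Lemma 5 applies with $\Lambda=2K$ and $E=0$. Thus $T_m\le6K\bar t_m$, and Lemmas 8 and 1 give the bound. ∎

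Returning the better of the schedules of Theorems 1 and 2, with $s=1$, gives the ratio stated in the abstract.

**Theorem 3.** *A $1$-split schedule of cost at most $23\,\mathrm{OPT}_1$ can be computed in polynomial time. This holds even if core $k$ has its own delay $\delta_k$, and even if the benchmark may set up a circuit before its flow is released, as in [5].*

*Proof.* Let $\omega_f^k=\delta_k+d_f/r^k$. Use the grid $t_v=1.02^v\min_{f,k}\omega_f^k$ for $v\ge0$, up to the first point that is at least $\max_ma_m+\sum_f\max_k\omega_f^k$. Minimize $\sum_mw_m\sum_vt_vy_{m,v}$ over nonnegative variables subject to
$$\sum_vy_{m,v}=1,\qquad\sum_kz_{f,k,v}=y_{m,v}\ \ (f\in\mathcal F_m),\qquad\sum_{v'\le v}\sum_{f\ni p}\omega_f^kz_{f,k,v'}\le t_v,$$
with $z_{f,k,v}=0$ whenever $\max\{a_f,\omega_f^k\}>t_v$.

Take an optimal non-splitting schedule and round each completion time up to the grid, or down to the last grid point if it lies beyond it. This gives a feasible solution. So the LP optimum $Z$ is at most $1.02\,\mathrm{OPT}_1$.

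For $\theta\in(0,1]$, let $q_m(\theta)$ be the first $t_v$ with $\sum_{v'\le v}y_{m,v'}\ge\theta$. Put $Q(\theta)=\sum_mw_mq_m(\theta)$. Then $\int_0^1Q(\theta)\,d\theta=Z$ and $a_m\le q_m(\theta)$.

Regard each flow of coflow $m$ as one item with lengths $\omega_f^k$. Obtain its fractional assignment by summing $z_{f,k,v}$ over $t_v\le q_m(\theta)$ and normalizing. On the support, $\omega_f^k\le q_m(\theta)$. For every $t$, the coflows with $q_m(\theta)\le t$ have fractional load at most $t/\theta$ at each port of each core.

Group the coflows by applying Lemma 8 to the values $q_m(\theta)$. Round each group by Lemma 4, with $P$ equal to its threshold. Lemma 5 then applies with $\Lambda=1/\theta$ and $E=2$, and gives a schedule of cost at most
$$\Big(\frac3\theta+8\Big)\frac{Q(\theta)}{\ln2}.$$

Raising $\theta$ to the nearest partial sum $\sum_{v'\le v}y_{m,v'}$ at or above it changes no $q_m$ and does not increase this bound. Try all positive partial sums, and let $Y$ be the least cost found. Then $Q(\theta)\ge Y\ln2\cdot\theta/(3+8\theta)$ for every $\theta\in(0,1]$. Integrating gives
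$$Z\ge Y\ln2\,\Big(\frac18-\frac3{64}\ln\frac{11}3\Big)\ge\frac{Y}{22.52}.$$
Hence $Y\le22.52\cdot1.02\,\mathrm{OPT}_1<23\,\mathrm{OPT}_1$. ∎

#### 6) Derivation of Approximation Ratios (EPS Cores)

**Corollary 2.** *In a heterogeneous network of $H$ EPS cores, Theorems 1 and 2 hold with $H$ in place of $K$, even against an optimum that may preempt flows and share ports.*

*Proof.* Set $\delta=0$. Then $c_f^k(t)=d_f/r^k$, and the proof of Lemma 1 needs only release times and port capacities. So (1) is a relaxation of the EPS problem. Every circuit schedule with $\delta=0$ is a feasible EPS schedule. ∎

The corresponding bound in [4] is $16H+2$.

## V. Conclusions

For offline coflow scheduling on $K$ not-all-stop OCS cores with a common delay, the best ratio achievable without splitting, against an optimum that may split, is exactly $K$ once $K\ge24000$. With $s$ subflows per flow it is exactly $K/s$ once $K/s\ge24000$. Without splitting, the ratio is at most $8.66K$ for every $K$, and at most $23$ against the non-splitting optimum.

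The exact ratio for small $K/s$ remains open. It is also open whether the ratio $K/s$ can be achieved online, or when several flows may reuse one circuit.

## References

[1] M. Chowdhury and I. Stoica, "Coflow: A networking abstraction for cluster applications," HotNets, 2012.

[2] L. Poutievski et al., "Jupiter evolving: Transforming Google's datacenter network via optical circuit switches and software-defined networking," SIGCOMM, 2022.

[3] X. S. Huang, Y. Xia, and T. S. E. Ng, "Weaver: Efficient coflow scheduling in heterogeneous parallel networks," IPDPS, 2020.

[4] X. Wang, H. Shen, H. Tian, and Y. Tao, "An O(K)-approximation algorithm for scheduling coflows in K-core optical circuit switching networks," arXiv:2604.22146, 2026.

[5] C.-Y. Chen, "Constant-factor approximation for non-splitting coflow scheduling in heterogeneous parallel networks via iterative relaxation," arXiv:2610.39564, 2026.

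[6] X. Wang, H. Shen, H. Tian, and D. Wang, "Scheduling coflows in multi-core OCS networks with performance guarantee," arXiv:2604.08242, 2026.

[7] Z. Qiu, C. Stein, and Y. Zhong, "Minimizing the total weighted completion time of coflows in datacenter networks," SPAA, 2015.

[8] M. Shafiee and J. Ghaderi, "An improved bound for minimizing the total weighted completion time of coflows in datacenters," IEEE/ACM Trans. Netw., 2018.

[9] L. Rohwedder and L. Schnaars, "3.415-approximation for coflow scheduling via iterated rounding," ICALP, 2025.

[10] M. Cherniavskii et al., "Improved approximations for coflow scheduling via iterated rounding and stable matchings," arXiv:2610.16068, 2026.

[11] X. S. Huang, X. S. Sun, and T. S. E. Ng, "Sunflow: Efficient optical circuit scheduling for coflows," CoNEXT, 2016.

[12] T. Zhang, F. Ren, J. Bao, R. Shu, and W. Cheng, "Minimizing coflow completion time in optical circuit switched networks," IEEE Trans. Parallel Distrib. Syst., vol. 32, no. 2.

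[13] M. Queyranne and M. Sviridenko, "Approximation algorithms for shop scheduling problems with minsum objective," J. Scheduling, 2002.

[14] C.-Y. Chen, "Scheduling coflows for minimizing the total weighted completion time in heterogeneous parallel networks," J. Parallel Distrib. Comput., 2023.

[15] C.-Y. Chen, "Non-splitting coflow scheduling with provable guarantees in heterogeneous parallel networks," arXiv:2501.09293, revised 2026.

[16] L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein, "Scheduling to minimize average completion time: Off-line and on-line approximation algorithms," Math. Oper. Res., 1997.

[17] J. Correa, A. Marchetti-Spaccamela, J. Matuschke, L. Stougie, O. Svensson, V. Verdugo, and J. Verschae, "Strong LP formulations for scheduling splittable jobs on unrelated machines," Math. Program., 2015.

[18] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," Math. Program., 1993.

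[19] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," SODA, 2000.

[20] S. Chakrabarti, C. A. Phillips, A. S. Schulz, D. B. Shmoys, C. Stein, and J. Wein, "Improved scheduling algorithms for minsum criteria," ICALP, 1996.

[21] R. Gandhi, M. M. Halldórsson, G. Kortsarz, and H. Shachnai, "Improved results for data migration and open shop scheduling," ACM Trans. Algorithms, 2006, and its corrigendum.

[22] S. Im, B. Moseley, K. Pruhs, and M. Purohit, "Matroid coflow scheduling," ICALP, 2019.

[23] M. Queyranne, "Structure of a simple scheduling polyhedron," Math. Program., 1993.

[24] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani, "Global wire routing in two-dimensional arrays," Algorithmica, 1987.
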